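# Bandits over Trackers for Traveling Lipschitz Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompted by the "traveling arm" experiment of Shabat et al., we study bandits whose mean reward is an unknown Lipschitz function on the $d$-dimensional torus, translated by a hidden Gaussian random walk with step size $\sigma$. We propose BoT (Bandit over Trackers), whose child algorithm absorbs the walk into its own randomization. For all $d\ge3$, $0<\sigma\le1/3$ and $T\ge1$, we prove that the minimax regret against the moving optimum is

$$\Theta\Big(\min\Big\{T,\ \sqrt d\,T^{\frac{d+1}{d+2}}+d^{3/4}\sqrt{\sigma\ln(1/\sigma)}\;T\Big\}\Big),$$

with absolute constants. The cost of search and the cost of motion therefore add, and the exponent of $\sigma$ does not depend on the dimension. No concavity or unimodality is assumed. For $d\le2$, our bounds differ by a factor $\sqrt{\ln(1/\sigma)}$ in the second term. For adversarial translations of speed $v$, the optimal long-run regret per round is $v^{1/3+o(1)}$ in every fixed dimension.

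## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly selects an arm and sees only that arm's reward. When the arms are configurations with $d$ continuous parameters, a Lipschitz condition makes learning possible but expensive. Locating an $\varepsilon$-optimal configuration can take about $\varepsilon^{-d-2}$ rounds [3, 4].

The best configuration may also move. Shabat et al. [1] test their hierarchical algorithm, ABoB, on the mean reward $1-\|a^*(t)-x\|$, where $a^*(t)$ follows a Gaussian random walk. This scenario gives their largest improvement over a flat algorithm. It has a feature that their analysis does not use: the landscape keeps its shape as it travels. We ask what this feature is worth when the shape is arbitrary and unknown.

> How closely can a learner follow the optimum of a traveling Lipschitz landscape? Must the cost of motion suffer from the curse of dimensionality?

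There is reason to expect that it must. Restarting a static algorithm every $n$ rounds costs about $n^{-1/(d+2)}+\sigma\sqrt n$ per round, which is $\sigma^{2/(d+4)}$ at best. Local search has its own difficulty, since small errors can accumulate and carry the learner down a long, narrow ridge.

We show that the curse can be avoided. Our starting point is a local search that is reversible on a still landscape, which prevents long descents. We then remove from its randomness the exact amount that the motion will supply. Seen from the moving landscape, the resulting *tracker* has the same law as the original search. A parent algorithm launches trackers at random points and keeps one while it performs well.

**Paper Contributions.**

(i) *Exact cancellation of the motion:* a tracker on a traveling landscape reproduces a search on a still one (Claim 4.2).

(ii) *An additive upper bound:* BoT attains the rate in the abstract for every $d\ge1$ (Theorem 4.6).

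(iii) *A matching lower bound:* for $d\ge3$, the rate is optimal in $T$, $\sigma$ and $d$ simultaneously, including the logarithm (Theorem 4.9).

(iv) *Adversarial motion:* the exponent remains dimension-free for arbitrary paths of bounded speed (Theorem 4.11).

The table summarizes the long-run regret per round for slow motion.

| Motion | Restarting, up to logarithms | Minimax rate (this paper) |
|---|---|---|
| Gaussian steps, $d\ge3$ | $\sigma^{2/(d+4)}$ | $\Theta\big(d^{3/4}\sqrt{\sigma\ln(1/\sigma)}\big)$ |
| Gaussian steps, $d\le2$ | $\sigma^{2/(d+4)}$ | $\Omega(\sqrt\sigma)$ and $O\big(\sqrt{\sigma\ln(1/\sigma)}\big)$ |
| Any path of speed $v$ | $v^{1/(d+3)}$ | $v^{1/3+o(1)}$ |

## 2 Related Work

For a still Lipschitz landscape, the regret exponent $(d+1)/(d+2)$ is classical [3, 4]. For finitely many arms, EXP3.S competes with switching sequences [2], and Zhang [5] recently removed the need to know the number of switches against an oblivious adversary. Slivkins and Upfal [6] study arms whose *means* follow independent random walks. In our model, a single walk moves the *location* of the whole landscape.

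The closest work concerns non-stationary Lipschitz bandits. Slivkins [7] combines spatial and temporal continuity, and obtains drift exponents that tend to zero as the dimension grows. Nguyen, Gaucher and Vernade [8] prove the minimax rate $\tilde\Theta(T^{2/3}+V^{1/4}T^{3/4})$ on an interval, for total variation $V$. At speed $v$, this gives $v^{1/4}$ per round. Both models let the shape change, and our results show that rigidity improves the exponent already for $d=1$. Dimension-free exponents are known for concave rewards [9, 10]. We know of no earlier such result for arbitrary Lipschitz shapes.

Several ingredients come from elsewhere. Our reference search is an instance of data-augmentation sampling from a power of the objective [11, 12]. Subtracting a known covariance from injected noise is used, step by step and approximately, in stochastic-gradient MCMC [13]. We apply it exactly, to a whole trajectory whose covariance depends on the feedback. Our parent is a stay-with-a-winner rule in the spirit of [14], and Section 4.4 uses minimum-distance selection [15].

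## 3 Problem Formulation and BoT Alg.

The arms form the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\|x\|$ is the Euclidean distance from $x$ to $0$ on it. An instance is a 1-Lipschitz function $f:\mathbb T^d\to[0,1]$ with maximum $f^*$. Let $\theta_0=0$, and let the increments $\theta_t-\theta_{t-1}$ be independent $\mathcal N(0,\sigma^2I_d)$ vectors.

In round $t$, the learner pulls $x_t$ and receives a Bernoulli reward $Y_t$ with mean $f(x_t-\theta_t)$. Other rewards in $[0,1]$ can be randomly rounded. The learner knows $d,\sigma,T$, but neither $f$ nor the path. Its regret is

$$R(T)=Tf^*-\mathbb E\sum_{t\le T}Y_t .$$

We write $R^*(T,\sigma)$ for the minimax regret over all $f$. For $0<\sigma\le1/3$, put

$$\lambda=d^{3/4}\sqrt{\sigma\ln(1/\sigma)} .$$

BoT takes a resolution $\varepsilon=2^{-J}\le1$ and sets

$$\delta=\frac{\varepsilon}{\sqrt d},\qquad N=\Big\lceil\frac{8d}{\varepsilon}\ln\frac{4d}{\varepsilon}\Big\rceil,\qquad K=\Big\lceil2\big(\sqrt d/\varepsilon\big)^d\Big\rceil .$$

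We will choose $\varepsilon$ so that

$$\delta\ge5N\sigma. \tag{1}$$

**The Reference Search.** This process runs on the still landscape $f$, viewed as a periodic function on $\mathbb R^d$. All $\zeta_t$ and $\zeta'_e$ below are independent standard Gaussian vectors.

The first center $y_0$ is uniform on $[0,1)^d$. Each round of epoch $e$ pulls $z_t=y_e+\delta\zeta_t$. The round is *marked*, written $S_t=1$, if its reward is 1 or an independent fair coin lands heads. The epoch ends at its $N$th mark, or is *cut off* after $4N$ rounds. The next center is

$$y_{e+1}=y_e+\frac{\delta}{N}\sum_{t\in\text{epoch }e}S_t\zeta_t+\frac{\delta}{\sqrt N}\,\zeta'_e. \tag{2}$$

**The Tracker.** Replace the marks in this description by a fixed binary string $s$. Each coordinate of $(z_1-y_0,\dots,z_n-y_0)$ then becomes a centered Gaussian vector. Denote its $n\times n$ covariance by $\Sigma_n(s)$, and define

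$$C_n(s)=\Sigma_n(s)-\sigma^2\Gamma_n,\qquad \Gamma_n=(\min\{t,t'\})_{t,t'\le n}.$$

The matrix $C_n(s)$ does not involve $f$. It depends only on $s_1,\dots,s_{n-1}$, and its leading principal block is $C_{n-1}(s)$.

A tracker draws a uniform point $x_0$. At age $n$, it pulls $x_0+w_n$ and marks the round as above. Independently in each coordinate, $w_n$ is drawn from the conditional law of the last entry of $\mathcal N(0,C_n(S))$, given that the earlier entries are $w_1,\dots,w_{n-1}$. Here $S$ denotes the marks observed so far.

**Algorithm 1: BoT.** Repeat the following cycle until round $T$.

1. Set the target $M=1$.
2. For $j=0,\dots,J$, put $\Delta_j=2^{-j}$ and run a stage of $n_j=6K/\Delta_j^2$ rounds:
   - (a) Start a fresh tracker.
   - (b) Whenever the current tracker has age $n$ and total reward below $Mn-1/\Delta_j$, drop it and start a fresh one.
   - (c) After every $K$th drop in the stage, lower $M$ by $\Delta_j$.
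   - (d) When the stage ends, discard the tracker and replace $M$ by $\min\{1,M+5\Delta_j\}$.

**Correctness and Time Complexity of BoT.** Claim 4.1 shows that $C_n(s)$ is positive definite, so the tracker is well defined. Extending a Cholesky factorization produces $w_n$ in $O(n^2+dn)$ arithmetic operations. The algorithm stores no grid and no estimate of $f$.

## 4 Analytical Bounds for BoT Alg.

We first remove the motion, then analyze one tracker, and then the parent. Condition (1) is assumed in Claims 4.1–4.5.

### 4.1 Absorbing the Motion: Nothing to Lose

**Claim 4.1.** *For every $n$ and $s$, the matrix $C_n(s)$ is positive definite.*

*Proof.* Fix $a\in\mathbb R^n$ and let $A_t=\sum_{r\ge t}a_r$, so that $a^\top\Gamma_na=\sum_tA_t^2$. The string $s$ determines the epochs. Let $B_e$ be the sum of $a_t$ over the rounds after epoch $e$. For $t$ in epoch $e$, put $c_t=a_t+B_es_t/N$. Reading off the coefficients of $\zeta_t$ and $\zeta'_e$ gives

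$$a^\top\Sigma_n(s)a=\delta^2\sum_eV_e,\qquad V_e=\frac{B_e^2}{N}+\sum_{t\in e}c_t^2 .$$

For $t$ in epoch $e$,

$$A_t=B_e\Big(1-\frac1N\sum_{r\in e,\,r\ge t}s_r\Big)+\sum_{r\in e,\,r\ge t}c_r .$$

The factor multiplying $B_e$ lies in $[0,1]$, and the epoch has at most $4N$ rounds. Cauchy–Schwarz gives $A_t^2\le5NV_e$, and hence $\sum_tA_t^2\le20N^2\sum_eV_e$. By (1),

$$\Sigma_n(s)\succeq\frac{\delta^2}{20N^2}\Gamma_n\succeq\frac54\sigma^2\Gamma_n .$$

The claim follows because $\Gamma_n\succ0$. ∎

**Claim 4.2.** *Start a tracker after a stopping time $t_0$, and condition on the entire past. Its relative positions $x_t-\theta_t\in\mathbb T^d$, rewards and marks have the same joint law as the positions, rewards and marks of the reference search.*

*Proof.* The point $y_0=x_0-\theta_{t_0}$ is uniform on the torus. The displacements $b_t=\theta_{t_0+t}-\theta_{t_0}$ form a fresh random walk. Condition on $y_0$ and fix $n$.

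Let $\varphi_C$ be the density of $d$ independent $\mathcal N(0,C)$ vectors. Let $\mathcal L(r,s\mid p)$ be the probability of reward $r$ and mark $s$ when the mean reward is $p$.

For a fixed string $s$, the conditional densities used by the tracker multiply to $\varphi_{C_n(s)}(w)$, since the matrices $C_t(s)$ are nested. The joint density of $w$, $b$, the rewards and the marks is therefore

$$\varphi_{C_n(s)}(w)\,\varphi_{\sigma^2\Gamma_n}(b)\prod_{t\le n}\mathcal L\big(r_t,s_t\mid f(y_0+w_t-b_t)\big).$$

Substitute $u=w-b$ and integrate over $b$ with $u,r,s$ fixed. The product does not change, and the two Gaussian densities convolve. We obtain

$$\varphi_{\Sigma_n(s)}(u)\prod_{t\le n}\mathcal L\big(r_t,s_t\mid f(y_0+u_t)\big). \tag{3}$$

In the reference search, the joint density of $\zeta$, $\zeta'$, the rewards and the marks is a standard Gaussian density times $\prod_t\mathcal L(r_t,s_t\mid f(z_t))$. For fixed $s$, the linear map $(\zeta,\zeta')\mapsto(z_t-y_0)_{t\le n}$ sends this to (3). ∎

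■ **Takeaway.** *Under (1), we may analyze BoT as if it ran reference searches on a still landscape. There is no approximation error.*

### 4.2 Search and Tracking: The Costs Add

Define $F(y)=\mathbb Ef(y+\delta\zeta)$ and $g=(1+F)/2$. In an epoch with center $y$, the mean reward is $F(y)$ and the probability of a mark is $g(y)$. The Lipschitz condition gives $|F-f|\le\delta\sqrt d=\varepsilon$.

**Claim 4.3.** *Without the cutoff, the centers form a Markov chain on $\mathbb T^d$ that is reversible with respect to $g(y)^N\,dy$.*

*Proof.* Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$, and put $h=(1+f)/2$. Given the center $y$, the $N$ marked points are independent with density $\phi_\delta(z-y)h(z)/g(y)$. By (2), the next center is their mean $\bar z$ plus Gaussian noise. The transition density on $\mathbb R^d$ thus satisfies

$$g(y)^Np(y,y')=\int\phi_{\delta/\sqrt N}(y'-\bar z)\prod_{i=1}^N\phi_\delta(z_i-y)h(z_i)\,dz_i .$$

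Since $\sum_i|z_i-y|^2=\sum_i|z_i-\bar z|^2+N|y-\bar z|^2$, the integrand is symmetric in $y$ and $y'$. Summing over integer translates of $y'$ preserves this symmetry, because $h$ is periodic. ∎

No tracker lives longer than $H=6K/\varepsilon^2$ rounds. Our parameters satisfy

$$H(\sqrt d/\varepsilon)^de^{-N\varepsilon/2}\le18\,d^d\varepsilon^{-2d-2}(4d/\varepsilon)^{-4d}\le\tfrac18. \tag{4}$$

**Claim 4.4.** *Let $\varepsilon\le\Delta\le1$. With probability at least $\frac12(\Delta/\sqrt d)^d$, a fresh tracker satisfies*

$$\sum_{t\le n}Y_t\ge(f^*-4\Delta)n-1/\Delta\qquad\text{for all }n\le H .$$

*Proof.* By Claim 4.2, it suffices to consider the reference search. Let $A$ be a cube of side $\Delta/\sqrt d$ centered at a maximizer of $f$. Then $F\ge f^*-2\Delta$ on $A$. Let $B=\{F<f^*-3\Delta\}$.

For $y\in A$ and $y'\in B$, we have $g(y')\le(1-\Delta/2)g(y)$. Let $p_e$ be the $e$-step transition density on the torus without the cutoff. Claim 4.3 gives

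$$\Pr(y_0\in A,\ y_e\in B)=\int_B\int_A\Big(\frac{g(y')}{g(y)}\Big)^Np_e(y',y)\,dy\,dy'\le e^{-N\varepsilon/2}.$$

Now condition on $y_0\in A$, an event of probability $(\Delta/\sqrt d)^d$. We exclude three events.

- The chain without cutoff visits $B$ within $H$ epochs. By (4), this has probability at most $1/8$.
- One of the first $H$ epochs is cut off. Since $g\ge1/2$, Hoeffding's inequality and (4) bound this probability by $He^{-N/2}\le1/8$.
- For some $n$, $\sum_{t\le n}(F_t-Y_t)\ge\Delta n+1/\Delta$, where $F_t$ is the value of $F$ at the current center. The process $\exp\big(8\Delta\sum_{t\le n}(F_t-Y_t)-8\Delta^2n\big)$ is a supermartingale, so Ville's inequality bounds this probability by $e^{-8}$.

With conditional probability at least $1/2$, none of these occurs. Then $F_t\ge f^*-3\Delta$ throughout, and the stated inequality follows. ∎

**Claim 4.5.** *The expected regret of stage $j$ is at most $20\Delta_jn_j$.*

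*Proof.* Let $U_j$ be the initial target of the stage, and $M_j$ its final target before step (d). Put $u_j=\mathbb EU_j-f^*$ and $m_j=\mathbb EM_j-f^*$.

*The target is rarely too low.* Let $G_j$ count the times in stage $j$ that the target is lowered from a value at most $f^*-4\Delta_j$. Each such step requires $K$ fresh trackers to be dropped. By Claim 4.4, its conditional probability is at most $\exp(-(\Delta_j/\varepsilon)^d)\le e^{-\Delta_j/\varepsilon}$. Hence

$$\mathbb EG_j\le\frac1{e^{\Delta_j/\varepsilon}-1}\le\frac{2\varepsilon^2}{\Delta_j^2},\qquad\sum_{j=0}^J\Delta_j\mathbb EG_j\le4\varepsilon .$$

Every other decrease leaves the target above $f^*-5\Delta_j$. Therefore

$$M_j\ge\min\{U_j,f^*\}-5\Delta_j-\Delta_jG_j,$$

and step (d) gives $\min\{U_{j+1},f^*\}\ge\min\{U_j,f^*\}-\Delta_jG_j$. Since $U_0=1\ge f^*$, we conclude that $m_j\ge-5\Delta_j-4\varepsilon\ge-9\Delta_j$.

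*The reward follows the target.* A tracker with target $M\le1$ that lives $n$ rounds earns at least $Mn-2/\Delta_j$. The stage uses at most $K(1+(U_j-M_j)/\Delta_j)$ trackers, each with target at least $M_j$. Its average reward is thus at least $M_j-(U_j-M_j+\Delta_j)/3$. Its expected regret per round, $r_j$, satisfies

$$0\le r_j\le(u_j+\Delta_j-4m_j)/3. \tag{5}$$

In particular, $m_j\le(u_j+\Delta_j)/4$. Together with $u_{j+1}\le m_j+5\Delta_j$ and $u_0\le\Delta_0$, this gives $u_j\le21\Delta_j$ by induction. Substituting in (5) yields $r_j\le58\Delta_j/3\le20\Delta_j$. ∎

**Theorem 4.6.** *There is an absolute constant $C$ such that, for all $d\ge1$, $0<\sigma\le1/3$ and $T\ge1$,*

$$R^*(T,\sigma)\le CT\min\{1,\ \sqrt d\,T^{-1/(d+2)}+\lambda\}.$$

*Proof.* Let $\varepsilon$ be the smallest power of two that is at least $\max\{7\lambda,\sqrt d\,T^{-1/(d+2)}\}$. If $\varepsilon>1$, the bound $R(T)\le T$ suffices.

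Otherwise $\varepsilon\ge\varepsilon^2\ge49\lambda^2\ge49d\sigma$, so $4d/\varepsilon\le1/\sigma$ and $N\le9d\ln(1/\sigma)/\varepsilon$. Thus $5N\sigma\le45\lambda^2/(\varepsilon\sqrt d)\le\delta$, which is (1).

Run BoT. By Claim 4.5, a cycle has expected regret at most $\sum_j120K/\Delta_j\le240K/\varepsilon$. The same holds for an unfinished cycle, since every round has nonnegative expected regret. A full cycle lasts at least $6K/\varepsilon^2$ rounds, so

$$R(T)\le40\varepsilon T+240K/\varepsilon .$$

Finally, $K/\varepsilon\le3d^{d/2}\varepsilon^{-d-1}\le3\varepsilon T$. ∎

■ **Takeaway.** *Dimension enters the exponent of the search cost, but only the coefficient of the tracking cost.*

### 4.3 Lower Bounds: Nothing More to Gain

We use the bump $f_\varepsilon(x)=\frac12+(\varepsilon-\|x\|)_+$, where $\varepsilon\le1/4$ is now a free parameter. A round is a *hit* if $\|x_t-\theta_t\|<\varepsilon$. Every other round costs $\varepsilon$. We need four facts.

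- For $p\in[1/2,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(q,p)\le6(q-p)^2$.
- A ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$.
- The density of $\mathcal N(0,s^2)$ modulo 1 is at most $1+(2\pi s^2)^{-1/2}$.
- $R^*(T,\sigma)$ is nondecreasing in $\sigma\ge0$. Indeed, a learner can simulate a faster walk by subtracting an independent walk from its pulls.

The first claim is the standard needle argument, with its dependence on $d$ retained.

**Claim 4.7.** $R^*(T,\sigma)\ge\frac1{72}T\min\{1,\sqrt d\,T^{-1/(d+2)}\}$.

*Proof.* Take $\sigma=0$ and $\varepsilon=\frac1{18}\min\{1,\sqrt d\,T^{-1/(d+2)}\}$. A maximal $2\varepsilon$-separated set gives $k\ge(\sqrt d/(9\varepsilon))^d\ge2^dT^{d/(d+2)}$ disjoint open balls of radius $\varepsilon$. Thus $k\ge2$ and $\varepsilon^2T\le k/324$.

Under the constant landscape $1/2$, some ball is pulled at most $T/k$ times in expectation. Placing the bump there changes the law of the history by a divergence of at most $6\varepsilon^2T/k\le1/54$. By Pinsker's inequality, the ball is then pulled at most $3T/4$ times in expectation. The regret is at least $\varepsilon T/4$. ∎

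The logarithm comes from rare escapes. Occasionally the bump slips away, and finding it again takes so long that these events occupy most of the time.

**Claim 4.8.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $d\ge3$ and $\lambda\le c_0$, and put*

$$\varepsilon=\lambda/100,\qquad\gamma=\lambda/\sqrt d,\qquad\tau=\lceil\sqrt d/\sigma\rceil,\qquad L=\lfloor\gamma^{-d-2}\rfloor .$$

*On $f_\varepsilon$, every algorithm makes fewer than $14\tau$ hits in its first $L$ rounds with probability at least $56\tau/L$. This holds even if it knows $f_\varepsilon$ and $\theta_0$.*

*Proof.* Let $P$ be the true law of the path and the history, together with an independent $Z\sim\mathcal N(0,I_d)$. Define

$$s=4\varepsilon/\sqrt d,\qquad\kappa(t)=s\min\{t/\tau,(t/\tau)^{2/5}\}.$$

Under a second law $Q$, the path is the original walk plus $\kappa(t)Z$. The reward for pulling $x$ is Bernoulli with the *averaged* mean $\mathbb E_Qf_\varepsilon(x-\theta_t)$. The pulls are then independent of the path, and $\theta_t\sim\mathcal N(0,s_t^2I_d)$ with $s_t^2=\sigma^2t+\kappa(t)^2$.

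*Hits under $Q$.* For $t>\tau$, any fixed pull is a hit with probability at most

$$2^d(2\pi e/d)^{d/2}\varepsilon^d\big(1+(2\pi s_t^2)^{-d/2}\big)\le\gamma^d+(\tau/t)^{2d/5}=:q_t .$$

We have $L\gamma^d\le\gamma^{-2}\le\tau/d$. Since $d\ge3$,

$$\sum_{\tau<t\le L}q_t\le\frac\tau d+\frac{\tau}{2d/5-1}\le\frac{16\tau}d. \tag{6}$$

The expected number of hits is at most $7\tau$. Hence the event $E$ of fewer than $14\tau$ hits has $Q(E)\ge1/2$.

*The divergence.* By the chain rule, $\mathrm{KL}(Q\|P)$ is the sum of a path term and a reward term. The path term is at most

$$\frac d{2\sigma^2}\int_0^\infty\kappa'(t)^2\,dt=\frac{9ds^2}{10\sigma^2\tau}\le\frac{15\varepsilon^2}{\sigma\sqrt d}.$$

The reward term is at most $6\sum_{t\le L}\sup_x\mathrm{Var}_Q\,f_\varepsilon(x-\theta_t)$. For $t\le\tau$, the Gaussian Poincaré inequality bounds this variance by $s_t^2\le\sigma^2\tau+s^2$. For $t>\tau$, it is at most $\varepsilon^2q_t$. By (6), the reward term is at most $6(\sigma^2\tau^2+32\varepsilon^2\tau/d)$. As $\tau\le2\sqrt d/\sigma$,

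$$\mathrm{KL}(Q\|P)\le24d+\frac{400\varepsilon^2}{\sigma\sqrt d}=24d+0.04\,d\ln(1/\sigma).$$

*Returning to $P$.* Data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$. Since $\sigma\le c_0^2$, a small enough $c_0$ ensures

$$P(E)\ge\tfrac14e^{-48d}\sigma^{0.08d}\ge\sigma^{d/10}.$$

It also ensures $\gamma=(\lambda\sigma\ln(1/\sigma))^{1/3}\le\sigma^{1/4}$. Using $\tau\gamma^2\le2d\ln(1/\sigma)$, we get

$$\frac{L\,P(E)}\tau\ge\frac{\sigma^{-0.15d}}{4d\ln(1/\sigma)}\ge56,$$

again for small enough $c_0$, uniformly in $d$. ∎

**Theorem 4.9.** *There is an absolute constant $c>0$ such that, for all $d\ge3$, $0<\sigma\le1/3$ and $T\ge1$,*

$$R^*(T,\sigma)\ge cT\min\{1,\ \sqrt d\,T^{-1/(d+2)}+\lambda\}.$$

*For $d\le2$, the same holds with $\sqrt\sigma$ in place of $\lambda$.*

*Proof.* Claim 4.7 supplies the search term, so we only need the tracking term.

Let $d\ge3$. By monotonicity in $\sigma$, we may assume $\lambda\le c_0$. Use the parameters of Claim 4.8. If $T<L$, then $\sqrt d\,T^{-1/(d+2)}\ge\lambda$, and Claim 4.7 suffices.

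If $T\ge L$, divide time into consecutive attempts. An attempt ends after $L$ rounds or at its $14\tau$th hit, whichever comes first. Extend the algorithm arbitrarily to finish the last attempt. By Claim 4.8, each attempt has expected length at least $56\tau$, conditionally on the entire past.

Let $\nu$ be the number of attempts started by round $T$. Then $56\tau\,\mathbb E\nu\le T+L\le2T$. The expected number of hits is at most $14\tau\,\mathbb E\nu\le T/2$, so the regret is at least $\lambda T/200$.

For $d\le2$, take $\varepsilon=\sqrt\sigma/16$ and $\tau=\lceil1/\sigma\rceil$. Fix $t\ge\tau$ and condition on everything up to round $t-\tau$. If the later rewards were fair coins, the first coordinate alone would bound the probability of a hit at time $t$ by $2\varepsilon(1+(2\pi\sigma)^{-1/2})\le1/8$. Restoring the true rewards costs a divergence of at most $6\varepsilon^2\tau\le3/64$. By Pinsker's inequality, the true hit probability is below $1/2$.

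Thus $R(T)\ge\varepsilon T/4$ for $T\ge2\tau$. For smaller $T$, we have $T^{-1/(d+2)}\ge\sqrt\sigma/2$, and Claim 4.7 suffices. ∎

■ **Takeaway.** *For $d\ge3$, BoT is minimax optimal up to an absolute constant. Knowing the shape in advance would not improve the worst-case long-run rate.*

### 4.4 Adversarial Motion: Still No Curse

Now let an oblivious adversary choose $f$ and any path with $\|\theta_{t+1}-\theta_t\|\le v$. Let $r^*(v)$ be the limit superior, as $T\to\infty$, of the minimax regret divided by $T$. Throughout this subsection, $d$ is fixed and $v$ is sufficiently small. Redefine

$$m=\big\lceil\sqrt{\ln(1/v)}\big\rceil,\qquad D=v^{-d/m},\qquad\varepsilon=Dv^{1/3},\qquad\Delta=13^{m+1}\varepsilon .$$

Put $n=\lceil\sqrt D/\varepsilon^2\rceil$. A *phase* has $L=2\lceil D^2\rceil n$ rounds, and an *episode* has $\lceil v^{-d-1}\rceil$ phases. During a phase, the landscape moves by at most $vL\le8\varepsilon/\sqrt D\le\varepsilon$.

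**Claim 4.10.** *For every 1-Lipschitz $\hat f:\mathbb T^d\to[0,1]$, there is a policy whose expected regret per round over one episode is at most $2\Delta$ whenever $\|f-\hat f\|_\infty\le\varepsilon$. This holds for every starting position of the path.*

*Proof.* Put $\ell=\max\hat f-\Delta$ and $\psi=\max\{\hat f,\ell\}$. Measure a shift by its effect,

$$\rho(h)=\|\psi(\cdot+h)-\psi\|_\infty .$$

This function is symmetric, subadditive and at most $\|h\|$.

*Choosing a scale.* Let $V(r)$ be the volume of $\{\rho\le r\}$. Since $V(2\varepsilon)\ge v^d=D^{-m}$ and $V\le1$, some $r=4\cdot13^i\varepsilon$ with $0\le i<m$ satisfies $V(13r/2)\le DV(r/2)$.

Take a maximal subset $\mathcal H$ of $\{\rho\le6r\}$ with pairwise $\rho$-distances above $r$. Comparing volumes gives $|\mathcal H|\le D$. For each pair $h,h'\in\mathcal H$, choose a *witness* $z$ with $|\psi(z+h)-\psi(z+h')|=\rho(h-h')$.

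*The policy.* To *measure* an arm, pull it $n$ times, stopping early if the total reward after $i$ pulls is below $\ell i-\varepsilon n$. Return the larger of $\ell$ and the average reward.

The policy keeps an estimate $\hat\theta$, initially uniform. In each phase it measures $\hat\theta+z$ for every witness $z$. It then pulls $\hat\theta+\arg\max\hat f$ for the remaining rounds, of which there are at least $L/2$.

If the average reward of these remaining rounds is below $\ell$, the phase *fails* and $\hat\theta$ is redrawn uniformly. Otherwise, the policy selects the $h\in\mathcal H$ whose values $\psi(z+h)$ best fit the measurements in maximum norm, and replaces $\hat\theta$ by $\hat\theta-h$.

*Accuracy.* Let $\mathcal E$ be the event that on every interval $I$ of the episode, the total reward is within $\varepsilon\max\{n,|I|\}$ of the sum of its conditional means. Each interval violates this with probability at most $2e^{-2\sqrt D}$, by the Azuma–Hoeffding inequality. The number of intervals is polynomial in $1/v$, so $\Pr(\mathcal E^c)\le v$.

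Let $e=\hat\theta-\theta$ at the start of a phase. Throughout the phase, the mean reward of $\hat\theta+z$ is within $2\varepsilon$ of $\hat f(z+e)$. On $\mathcal E$, an early stop implies $\hat f(z+e)\le\ell+2\varepsilon$. So each measurement, stopped early or not, is within $3\varepsilon\le r$ of $\psi(z+e)$.

*Staying locked.* Call a phase *locked* if $\rho(e)\le6r$. On $\mathcal E$, a locked phase does not fail, because $6r+3\varepsilon<\Delta$. Moreover, some $h^*\in\mathcal H$ has $\rho(e-h^*)\le r$, and so fits the measurements within $2r$. The selected $h$ fits at least as well, and the witness for this pair gives $\rho(h-h^*)\le4r$. Hence $\rho(e-h)\le5r$. The drift adds at most $\varepsilon$, so the next phase is locked.

*Regret.* Each uniform draw gives a locked phase with probability at least $v^d$. On $\mathcal E$, failures therefore contribute at most $v^{-d}$ phases in expectation, a fraction at most $v$ of the episode.

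A measurement of $i$ pulls always earns at least $\ell i-2\varepsilon n$. So every phase that does not fail has average reward at least $\ell-\varepsilon\ge f^*-\Delta-2\varepsilon$. The regret per round is at most $\Delta+2\varepsilon+2v\le2\Delta$. ∎

**Theorem 4.11.** *For every fixed $d\ge1$, as $v\to0$,*

$$v^{1/3}/40\ \le\ r^*(v)\ \le\ v^{1/3}\exp\!\big(O(\sqrt{\ln(1/v)})\big).$$

*Proof.* Take a finite $\varepsilon$-net, in maximum norm, of the 1-Lipschitz functions $\mathbb T^d\to[0,1]$. Run EXP3 over the corresponding policies, with one decision per episode and the episode's average reward as feedback. Each episode starts afresh and the path is oblivious, so earlier decisions do not affect a policy's reward.

With $k$ actions and $q$ decisions, EXP3 has expected regret $O(\sqrt{qk\ln k})$ [2, Corollary 3.2]. Its cost is therefore $o(T)$, and Claim 4.10 gives $r^*(v)\le2\Delta$. This is the upper bound.

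For the lower bound, use the bump $f_a$ with $a=v^{1/3}/5$, and blocks of $2\lceil2a/v\rceil\le6a/v$ rounds. In the first half of each block, move $\theta$ to one of the points $(\pm a,0,\dots,0)$, chosen by a fresh fair coin. Keep it there in the second half.

The divergence between the two cases over the block is at most $36a^3/v<1/2$, so their total variation distance is at most $1/2$. The two bumps have disjoint interiors. Each round of the second half is therefore a hit with probability at most $3/4$. Averaging over the coins gives a fixed path with long-run regret at least $a/8$ per round. ∎

### 4.5 Discussion: Assumptions and Limits

**The model.** The experiment in [1] uses a finite grid and clips the walk to a cube. We use continuous arms and a periodic boundary. Claim 4.2 relies on both, as well as on Gaussian steps of known variance. Theorem 4.11 needs only a speed bound on the motion, but its search over shapes makes its burn-in exponential in $\varepsilon^{-d}$. We have not run experiments.

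**Low dimensions.** The series in (6) converges because $d\ge3$, which reflects the transience of the walk. For $d=1,2$, we determine the exponent of $\sigma$ but leave open whether the factor $\sqrt{\ln(1/\sigma)}$ is necessary.

## 5 Conclusion

When a Lipschitz landscape travels by a Gaussian walk without changing shape, the learner pays the static search cost plus a tracking cost that is polynomial in the dimension. For $d\ge3$, we determined both up to absolute constants. The remaining questions include the logarithm in low dimensions, a polynomial burn-in under adversarial motion, and landscapes that rotate as they travel.

## References

[1] G. Shabat, C. Avin, S. Mannor, H. Shteingart, Z. Lotker, R. Yadgar. Hierarchical adversarial bandits for online configuration optimization. KDD 2026. arXiv:2505.19061.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

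[3] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC 2008.

[4] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[5] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[6] A. Slivkins, E. Upfal. Adapting to a changing environment: the Brownian restless bandits. COLT 2008.

[7] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

[8] N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. NeurIPS 2025. arXiv:2505.18871.

[9] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[10] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.

[11] A. Doucet, S. Godsill, C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 2002.

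[12] P. Müller, B. Sansó, M. De Iorio. Optimal Bayesian design by inhomogeneous Markov chain simulation. *JASA*, 2004.

[13] T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. ICML 2014.

[14] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

[15] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
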